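# Feature Fetching below the Bias Floor: Near-Tight Oracle Complexity for Feature-Partitioned Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—When node features are split column-wise among workers, a gradient computed on local features is cheap but biased, and an unbiased gradient requires feature fetching. We ask how many fetches are needed to push the gradient norm below the bias level $\zeta$, to $\varepsilon=\zeta/\kappa$. We use an oracle model: the loss is smooth and nonconvex, the bias bound holds everywhere, computation on the local-feature loss is free, and each fetch yields one stochastic gradient. Let $N=L_f\Delta/\varepsilon^2$, where $L_f$ is the smoothness constant and $\Delta$ the initial loss gap. For every $\kappa$ above an absolute constant, we show that the best plan saves a factor $\exp(\Theta(\sqrt{\log N}/\kappa))$ over the worst-case cost of SGD, up to a factor polylogarithmic in $N$. The threshold is sharp up to constants: the saving is unbounded when $\kappa=o(\sqrt{\log N})$ and bounded once $\kappa\ge C\sqrt{\log N}$. Both lower bounds hold for all randomized adaptive plans, on general smooth losses of high dimension. Without any side information, the same threshold decides whether SGD is worst-case optimal for objectives that are both smooth and $\zeta$-Lipschitz.**

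## I. Introduction

Feature-only partition stores the graph on every machine and gives each worker a slice of every feature vector [1], [2]. A worker can then update a *graph neural network* (GNN) in two ways. It can pad the missing dimensions with zeros, which needs no feature traffic but biases the gradient. Or it can fetch the missing dimensions, which removes the bias but dominates training time.

Du et al. [1] showed that local updates alone can stall at a gradient norm set by the bias $\zeta$, which we call the *bias floor*. They proposed interleaving the two kinds of updates. Their convergence condition allows at most $\|\nabla\mathcal L\|^2/\zeta^2$ local updates between two fetches, so below the floor it prescribes a fetch in every iteration.

That condition is sufficient for one family of schedules. It leaves the underlying question open: ***below the bias floor, can any use of local gradients reduce the number of fetches, and by how much?***

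We answer this question for smooth nonconvex losses, in the oracle model of Sec. II-B. Write $\varepsilon=\zeta/\kappa$ for the target gradient norm, and $N=L_f\Delta/\varepsilon^2$ for the worst-case iteration count of gradient descent, up to a constant. Our contributions are as follows.

▷ We give a plan that saves a factor $\exp(\Omega(\sqrt{\log N}/\kappa))$ for every $\kappa\ge1$. Thus a vanishing fraction of the usual number of fetches suffices to get any fixed factor below the floor. The plan extrapolates its own trajectory at many scales and uses the local-feature loss to choose where to land.

▷ We prove that the exponent has the optimal order. For $\kappa\ge C$, no randomized adaptive plan saves more than $\exp(O(\sqrt{\log N}/\kappa))(\log N)^{5/2}$, even with complete knowledge of the local-feature loss.

▷ We prove that for $\kappa\ge C\sqrt{\log N}$, no plan saves more than a constant factor. The standard hard instances [4], [5] give this conclusion only for $\kappa$ of order $\sqrt N$ or larger.

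The results concern worst-case fetch counts. We do not optimize constants, and we report no experiments.

## II. Motivations and Related Works

### A. Feature-partition based Distributed GNN Training

Let $\mathcal L(w)$ be the training loss on complete features. Let $\tilde{\mathcal L}(w)$ be the average of the workers' losses on their zero-padded local features. Exchanging gradients without fetching gives access to $\nabla\tilde{\mathcal L}$, while fetching the features of a sampled subgraph gives an unbiased estimate of $\nabla\mathcal L$.

### B. Problem Formulation

**Assumption 1 (Smoothness).** *$\mathcal L$ is continuously differentiable, $\mathcal L(0)-\inf\mathcal L\le\Delta$, and $\mathcal L(w')\le\mathcal L(w)+\langle\nabla\mathcal L(w),w'-w\rangle+\frac{L_f}2\|w'-w\|^2$ for all $w,w'$.*

**Assumption 2 (Bounded Bias).** *$\tilde{\mathcal L}$ is continuously differentiable, and $\|\nabla\mathcal L(w)-\nabla\tilde{\mathcal L}(w)\|\le\zeta$ for all $w$.*

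Thus $\zeta^2$ is a uniform version of $\sigma_{bias}$ in [1].

A *fetch* at $w$ returns a fresh unbiased estimate of $\nabla\mathcal L(w)$ with variance at most $\sigma^2$. The case $\sigma=0$ describes full-batch rounds. A *plan* knows the constants and the whole function $\tilde{\mathcal L}$. It computes without restriction and chooses its fetches adaptively. It must output $\hat w$ with $\|\nabla\mathcal L(\hat w)\|\le\varepsilon$, with probability at least $2/3$.

Let $Q$ be the least number of fetches with which this can be done on all instances, in all dimensions. Put
$$N=L_f\Delta/\varepsilon^2,\qquad B=1+\sigma^2/\varepsilon^2,\qquad\kappa=\zeta/\varepsilon .$$
SGD gives $Q=O(NB)$ [3]. If $\tilde{\mathcal L}$ is bounded below and $\kappa<1$, no fetch is needed.

**Theorem 1 (Fetch Complexity).** *There are absolute constants $c,C,N_0>0$ such that the following hold under Assumptions 1 and 2, for all $N\ge N_0$ and $\sigma\ge0$.*

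*(a) If $\kappa\ge1$, then $Q\le C\,NB\exp(-c\sqrt{\log N}/\kappa)$.*

*(b) If $\kappa\ge C$, then $Q\ge c\,NB\exp(-C\sqrt{\log N}/\kappa)\,(\log N)^{-5/2}$.*

*(c) If $\kappa\ge C\sqrt{\log N}$, then $Q\ge c\,NB$, even on instances with $\tilde{\mathcal L}\equiv0$.*

Sec. III proves (b) and (c), and Sec. IV proves (a). Below, $c$ and $C$ denote absolute constants whose values may change.

**Discussion.** When $\tilde{\mathcal L}\equiv0$, Assumption 2 says that $\mathcal L$ is $\zeta$-Lipschitz. So for smooth Lipschitz objectives, the rate of SGD is optimal when $\zeta\ge C\varepsilon\sqrt{\log N}$. It is not optimal when $\varepsilon\le\zeta=o(\varepsilon\sqrt{\log N})$.

### C. Related Works

*1) Biased gradients:* Ajalloeian and Stich [6] analyze the error floor of biased SGD. Shyam and Bullins [7] study the limits of biased derivative information, and Gupta and Li [8] study switching between oracles of different fidelity. Chayti and Karimireddy [9] and Woodworth et al. [10] save expensive gradients by using a proxy loss whose *Hessian* is close to that of the true loss. We assume only that the gradients are close.

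*2) Lower bounds:* Carmon et al. [4] and Arjevani et al. [5] prove the bound $\Omega(NB)$ when no Lipschitz constraint is imposed. Their instance with $m$ links has gradients of norm up to order $\varepsilon\sqrt m$. In our model it therefore gives only $\Omega(\min\{N,\kappa^2\}B)$. A term of order $\kappa^2$ also appears in the round lower bound of Patel et al. [11] for federated optimization with bounded gradient dissimilarity. We take chain functions, random rotations and Bernoulli masking from [4], [5], [12]. The chains themselves are new.

*3) Geometry:* Our factor $\sqrt{\log N}$ is related to the one in Bourgain's embedding of trees into Hilbert space [13] and in Markov convexity [14]. These works suggested our use of tail norms. Our plan draws on the classical fact that a Lipschitz curve is nearly straight at most scales [15].

## III. Impact of Feature Fetching

Vectors in this section have blocks $z_1,\dots,z_m\in\mathbb R^k$. We write $z_{\ge j}$ and $z_{\le j}$ for the restrictions to the indicated blocks, padded with zeros. We write $z_+$ for the entrywise positive part. A block is *$\iota$-small* if all its entries lie in $[-\iota,\iota]$.

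### A. From Chains to Fetch Lower Bounds

A *chain* is a function $F(a,z)=G(a)+H(a,z)$, where the variable $a$ may be absent. It must have the following properties for some $\iota>0$, $L_0,\Lambda_1\ge1$ and $\delta\le1$.

- **(C1)** $G$ is Lipschitz and $H$ is $\Lambda_0$-Lipschitz. Both have $L_0$-Lipschitz gradients. Moreover, $F(0)-\inf F\le\Delta_0$, and $\langle\nabla F(p),p\rangle$ is bounded below.
- **(C2)** If $z_j,\dots,z_m$ are $\iota$-small, then $\nabla_{z_{>j}}F=0$ and $\|\nabla_{z_j}F\|\le\Lambda_1$.
- **(C3)** If $z_m$ is $\iota$-small, then $\|\nabla F\|\ge\delta$.

**Lemma 2 (Chains Are Hard).** *There is an absolute $c_1>0$ such that any chain with $L_0\Delta_0\le c_1\delta^2N$ and $\Lambda_0+1\le\delta\kappa/8$ yields*
$$Q\ge\frac m{10}\max\Big\{1,\frac{\delta^2\sigma^2}{16\Lambda_1^2\varepsilon^2}\Big\}.$$
*If $G=0$, the bound holds with $\tilde{\mathcal L}\equiv0$.*

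*Proof.* We construct an instance with smoothness $CL_0$, gap $\Delta_0$, bias at most $2\Lambda_0+1$, noise level $\sigma_0=\delta\sigma/(4\varepsilon)$ and target $\delta/4$. Rescaling its argument and value, so that gradients are multiplied by $4\varepsilon/\delta$, gives the required parameters.

*The instance.* Let $w=(a,x)$ with $x\in\mathbb R^d$. Let $U$ be a uniformly random $d\times mk$ matrix with orthonormal columns, grouped into $m$ blocks. For a large $R$, let $\Pi=(\Pi_a,\Pi_x)$ be a smooth 1-Lipschitz radial map into the ball of radius $3R$. We take it to be the identity on the ball of radius $2R$, with a $C/R$-Lipschitz Jacobian. Set
$$V(w)=\int_0^{\|w\|}\min\{(s-R)_+,\ \mathrm{Lip}(F)+1\}\,ds,$$
$$\mathcal L=F(\Pi_a,U^\top\Pi_x)+V,\qquad\tilde{\mathcal L}=G(\Pi_a)+V .$$
If $G=0$, take $\tilde{\mathcal L}=0$ instead. In both cases $\tilde{\mathcal L}$ does not depend on $U$. The stated smoothness, gap and bias hold for large $R$.

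Put $z=U^\top\Pi_x(w)$, and suppose that $z_m$ is $\iota$-small. We claim that $\|\nabla\mathcal L(w)\|\ge\delta/3$.

- For $\|w\|\le R$, this follows from (C3).
- For $\|w\|\ge2R$, the term $V$ gives $\|\nabla\mathcal L\|\ge1$.
- In between, (C1) makes the radial derivative at least $\|\nabla V\|-O(1/R)$, while (C3) gives $\|\nabla\mathcal L\|\ge\delta-\|\nabla V\|$. One of the two is at least $\delta/3$ for large $R$.

*The oracle.* Let $j$ be the first index such that $z_j,\dots,z_m$ are $\iota$-small, if there is one. Before applying the chain rule, multiply $\nabla_{z_j}F$ by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,\Lambda_1^2/\sigma_0^2\}$. The result is unbiased and has variance at most $\sigma_0^2$.

*Progress.* Consider $T<m/(10p)$ fetches, and treat the output as one more query. At each query $w_t$, reveal the coin and $U^\top x_t$, where $x_t=\Pi_x(w_t)$. Whenever $\xi=1$, also reveal the next block of $U$. As long as all unrevealed blocks of $U^\top x_t$ are $\iota$-small, (C2) lets us compute the answers from this information.

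Let $S_t$ be the span of $x_1,\dots,x_{t-1}$ and the columns revealed so far. Let $e_t$ be the normalized component of $x_t$ orthogonal to $S_t$, or zero if that component vanishes. Given the history, the law of the unrevealed columns is invariant under rotations fixing $S_t$. Hence $E\langle u,e_t\rangle^2\le1/(d-T-mk)$ for each unrevealed column $u$.

For large $d$, with probability at least $0.9$, all these inner products are as small as we wish. The nonzero $e_t$ and the revealed columns then form a nearly orthonormal system. Expanding $x_t$ in this system and using $\|x_t\|\le3R$ shows that all unrevealed blocks of $U^\top x_t$ are $\iota$-small.

By Markov's inequality, fewer than $m$ coins succeed with probability at least $0.9$. So the output has gradient norm at least $\delta/3$ with probability at least $0.8$. The same is therefore true for some fixed $U$. □

### B. Tail Norms

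For $A\ge1$, define
$$q_A(r)=\int_0^r\min\{(s-8)_+,A\}\,ds,\qquad\mathrm{hub}(y)=\int_0^{\|y\|}\min\{s,1\}\,ds .$$
Let $\varsigma:\mathbb R\to[1,14]$ be the nondecreasing function whose derivative is $1$ on $[-2,10]$, zero outside $(-3,11)$, and linear in between. For $j\le m$, put
$$r_j(v)=\|(v_{\ge j})_+\|,\qquad\rho^A_j(v)=q_A(r_j(v))+\varsigma(\text{first entry of }v_j).$$
Put $r_{m+1}=0$ and $\rho^A_{m+1}=1$. Finally, let $\mathrm{pen}(v)=\mathrm{hub}((-v-\mathbf 1)_+)$.

The gradients $\nabla\rho_j^A$ are entrywise nonnegative and 2-Lipschitz. The function $\mathrm{pen}$ is convex, and $-\nabla\mathrm{pen}$ is nonnegative and supported on entries below $-1$.

We sort the indices $j$ into *classes*. Each index with $r_j<10$ forms a class by itself, with weight $\omega=1$. For $s\ge0$, the indices with $10\cdot2^s\le r_j<10\cdot2^{s+1}$ form one class, with weight $\omega=0.45\min\{2^{s+1},A\}$.

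**Lemma 3 (Averages of Tail Gradients).** *Let $i\le m$. Suppose $v_{\ge i}$ is within distance $4$ of a vector with entries in $[-1,0]$.*

*(i) If some entry of $v_{\le i}$ is below $-2$, then $\|(\nabla\mathrm{pen})_{\le i}\|\ge0.2$.*

*(ii) Otherwise, for any $\lambda_1,\dots,\lambda_i\ge0$,*
$$\Big\|\Big(\sum_j\lambda_j\nabla\rho^A_j\Big)_{\le i}\Big\|\ge\Big(\sum_j\lambda_j\Big)\Big(\sum\omega^{-2}\Big)^{-1/2},$$
*where the last sum runs over the classes that meet the support of $\lambda$.*

*Proof.* In case (i), $(-v-\mathbf1)_+$ has norm at least $1$ on the blocks up to $i$, and at most $4$ on the rest. This gives the bound $1/\sqrt{17}$.

In case (ii), an index with $r_j<10$ has $\varsigma'=1$. In class $s$, let $j^*\le i$ be the largest index used. Every gradient used in that class dominates, entrywise,
$$\frac{\min\{2^{s+1},A\}}{10\cdot2^{s+1}}\,(v_{\ge j^*})_+ .$$
The part of $(v_{\ge j^*})_+$ in the blocks up to $i$ has norm at least $(r_{j^*}^2-16)^{1/2}\ge0.9r_{j^*}$. So within any class, a convex combination of gradients, restricted to those blocks, has norm at least $\omega$.

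For nonnegative vectors, the squared norm of a sum is at least the sum of the squared norms. Cauchy–Schwarz completes the proof. □

The functions $\Phi$ below are locally minima of finitely many smooth pieces. We write $\partial\Phi$ for the convex hull of the gradients of the active pieces. We use the following standard fact about Moreau envelopes [16]. If $\Phi-\frac\beta2\|\cdot\|^2$ is concave and $\nu\ge2\beta$, then
$$\mathcal M(a)=\min_v\Big[-\Phi(v)+\frac\nu2\|v-a\|^2\Big]$$
has a $\nu$-Lipschitz gradient. Moreover, $\nabla\mathcal M(a)=-g$, where $g\in\partial\Phi(v)$ and the minimizer is $v=a+g/\nu$.

### C. The Case of Large Bias

*Proof of Theorem 1(c).* Take scalar blocks, $A=\sqrt{\log_2N}$, and $m=\lfloor cN\rfloor$ with $c$ small. Define
$$\Phi(v)=\min_{1\le j\le m+1}\big[20j+\rho^A_j(v)\big]-\mathrm{pen}(v),\qquad F(z)=\mathcal M(z-\tfrac12\mathbf1),$$
with $\beta=2$ and $\nu=10$. We show that $F$ is a chain with $G=0$ and $\iota=1/2$. Let $v=z-\frac12\mathbf1+g/10$ be the minimizer, and note that $g\ge0$.

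*(C1).* We may take $L_0=10$, $\Lambda_0=A+2$ and $\Delta_0=20m+21$. An active index has $q_A(r_j)\le20m$, and so $r_j\le20m+9$. Hence $\langle g,v\rangle$ is bounded above. Since $g$ is bounded, $\langle\nabla F(z),z\rangle$ is bounded below.

*(C2).* Suppose $|z_j|\le1/2$ for all $j\ge i$. For these $j$ we have $v_j\ge-1$ and $(v_j)_+\le g_j/10$. Since $q_A'(r)\le r$,
$$10r_i^2\le\langle g,(v_{\ge i})_+\rangle\le r_i^2+r_i .$$
So $r_i\le1/9$ and $\rho_i^A\le14$, and no index above $i$ is active. For $j>i$ this gives $g_j\le(v_j)_+\le g_j/10$, so $g_j=0$. Also $g_i\le r_i+1\le2$. Thus $\Lambda_1=2$.

*(C3).* Apply the preceding paragraph with $i=m$, and then Lemma 3. An index with $r_j<10$ has $\rho^A_j\le16$, so only the first such index can be active. The other active indices lie in at most $A^2$ classes. Therefore
$$\sum\omega^{-2}\le1+0.45^{-2}\big(\tfrac13+1\big)<8 .$$
In either case of Lemma 3 we get $\|g\|\ge0.2$.

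Lemma 2 with $\delta=0.2$ now gives the claim. □

### D. The Case of Small Bias

The chain above needs slope $A\approx\sqrt{\log N}$, because its gradient can be spread over $\log N$ classes. To reduce the bias, we move the steep part into $G$, which the plan knows and which Assumption 2 does not restrict. The hidden part then only has to overcome the derivative of $G$ along tails.

To make that derivative small, we average $k$ minima with geometrically spaced slopes. We couple them so that no two of them use the same scale.

*1) The potential:* Let $a=(a_{j,\ell})$, with $j\le m$ and $\ell\le k$. Fix parameters with
$$A\ge600\sqrt k,\qquad P=20A\cdot100^k,\qquad A^2\ge1+\log_2(Pm+9).$$
Write $\rho_j=\rho^1_j(a)$. Let $\rho_{j,\ell}$ be the function $\rho^1_j$ applied to the single column $(a_{i,\ell})_{i\le m}$. Each of these is at least $1$, and lies between $r-8$ and $r+14$, where $r$ is its tail norm. Also,
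$$\rho_{j',\ell}\le\min\{\rho_{j,\ell},\rho_j\}+13\qquad(j'\ge j).\tag1$$

Let $J(\theta)$ be $\lfloor\theta/P\rfloor$ clipped to $[1,m+1]$, and let $s_\ell=100^\ell\sqrt k$. Define $T_\ell$ as the least of the following *options*.

- **Global options**, for $\ell\ge1$: the values $Pj+100^\ell A\rho_j$, with $1\le j\le m+1$.
- **Local options**, for $\ell\ge2$: the values
$$T_{\ell-1}+s_\ell\Big[h+\frac{(u-T_{\ell-1}/s_\ell)^2}h+\rho_{J(s_\ell u),\ell}\Big],$$
with $h\in\{2^7,2^8,\dots\}$ and $u\in h\mathbb Z$.

An option is *active* if it attains $T_\ell$. Its *index* is $j$ or $J(s_\ell u)$, respectively. Set $t_\ell=100^{-\ell}T_\ell$ and
$$\Phi(a)=\frac1k\sum_{\ell=1}^kt_\ell-\mathrm{pen}(a).$$

**Lemma 4 (Properties of the Potential).** *$\Phi$ is Lipschitz, $\Phi-CA^2\|\cdot\|^2$ is concave, $\Phi(0)\ge0$, and $\Phi\le P(m+2)$. For all $g\in\partial\Phi(a)$ and $i\le m$:*

*(a) $\langle g,a_{\ge i}\rangle\le\kappa_0\|a_{\ge i}\|$, where $\kappa_0=192A/k+3$;*

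*(b) if $\|a_{\ge i}\|\le4$, then $\|g_{\le i}\|\ge0.01$;*

*(c) $\langle g,a\rangle$ is bounded above, uniformly in $a$.*

*Proof.* Every option at level $\ell$ is at least $T_{\ell-1}$, so $T_1\le\dots\le T_k$. The global option $j=m+1$ gives $T_\ell\le P(m+2)$. This bounds $\Phi$, and it bounds the tail norm of every active option. Claim (c) will therefore follow from the gradient formula (3) below.

*Step 1: local options.* Let $\tau=T_{\ell-1}/s_\ell$. Call $h+(u-\tau)^2/h$ the *cost* of $(h,u)$. Let $b_\ell\ge128$ be the least value of the bracket. Every minimizer of the bracket satisfies
$$|u-\tau|\le10h .\tag2$$

To see this, suppose $D=|u-\tau|>10h$, so that the cost exceeds $10D$. Take a power of two $h'\in[D,2D)$. Let $u'$ be the first multiple of $h'$ that is at least $\max\{u,\tau\}$. The cost of $(h',u')$ is at most $h'+(D+h')^2/h'\le7D$. By (1), the $\rho$ term rises by at most $13$. This contradicts minimality.

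Next, the indices of the minimizers lie in at most $171$ classes of column $\ell$. There are two kinds of minimizers.

- Those with cost at least $b_\ell/2$ have $h\in[b_\ell/202,b_\ell]$, by (2). This leaves at most $8\cdot21=168$ pairs $(h,u)$.
- The others have tail norm in $[b_\ell/2-14,\ b_\ell+8]$. This interval meets at most three classes.

*Step 2: gradients.* Fix a point $a^0$. Near it, only the finitely many options active at $a^0$ can be active. Choose one of them at each level. The resulting sequence $o$ defines a smooth function $\Phi_o$.

By (2), we have $|\partial t_\ell/\partial t_{\ell-1}|\le0.21$ at $a^0$, and the bound $1/4$ holds nearby. So the total derivative $\mu_\ell$ of $t_\ell+\dots+t_k$ with respect to $t_\ell$ lies in $[2/3,4/3]$.

In particular $\mu_\ell>0$. Replacing the chosen options by minimizing ones, in the order $\ell=1,2,\dots,k$, can therefore only lower the value. Hence $\Phi=\min_o\Phi_o$ near $a^0$, and
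$$\nabla\Phi_o=\frac1k\sum_{\ell\text{ global}}\mu_\ell A\,\nabla\rho_{j_\ell}+\frac1k\sum_{\ell\text{ local}}\mu_\ell\sqrt k\,\nabla\rho_{j_\ell,\ell}-\nabla\mathrm{pen},\tag3$$
where $j_\ell$ is the index of the option chosen at level $\ell$. All terms of (3) are entrywise nonnegative.

Along $o$, each $t_\ell$ is $3A$-Lipschitz. The Lipschitz constant of $\nabla t_\ell$ is at most a quarter of that of $\nabla t_{\ell-1}$, plus $CA^2$. This proves the Lipschitz and concavity claims.

*Step 3: separation of scales.* Suppose the global options $j$ and $j'$ are active at levels $\ell<\ell'$. We claim that
$$\rho_{j'}\le\rho_j/2 .\tag4$$

Adding the two optimality inequalities gives $\rho_{j'}\le\rho_j$. The inequality at level $\ell$ then gives $j'\ge j$.

At each level $e>\ell$ we have $T_{e-1}\ge Pj$. Take $h=128$, and let $u$ be the first multiple of $128$ with $s_eu\ge T_{e-1}$. By (1), $b_e\le269+\rho_j\le270\rho_j$. Summing over the levels from $\ell+1$ to $\ell'$,
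$$100^{\ell'}A\rho_{j'}\le T_{\ell'}-Pj\le100^\ell A\rho_j+273\cdot100^{\ell'}\sqrt k\,\rho_j .$$
Since $A\ge600\sqrt k$, this implies (4).

*Step 4: proof of (a).* It suffices to treat the vectors (3). Let $r=r_i(a)$, and assume $r>0$, since otherwise the left side of (a) is nonpositive.

- For $j\ge i$, we have $\langle\nabla\rho_j,a_{\ge i}\rangle\le2r_j\le2\min\{r,9\rho_j\}$, and $\rho_j\le r+14$.
- For $j<i$, this inner product vanishes unless $r_j>8$. In that case it is at most $r^2/r_j\le\min\{r,3r^2/\rho_j\}$, and $\rho_j\ge r/9$.

In both cases,
$$\langle\nabla\rho_j,a_{\ge i}\rangle\le18r\min\Big\{\frac{\rho_j}r,\ 1,\ \frac{r+14}{\rho_j}\Big\}.$$
By (4), the values $\rho_{j_\ell}\ge1$ at the global levels differ pairwise by factors of at least two. The minima on the right therefore sum to at most $2+4+2=8$. So the first sum in (3) contributes at most $192(A/k)r$.

A local level $\ell$ contributes at most $\frac8{3\sqrt k}$ times the norm of column $\ell$ of $(a_{\ge i})_+$. By Cauchy–Schwarz, these contributions total at most $3r$. The penalty contributes a nonpositive amount. This proves (a).

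*Step 5: proof of (b).* Here $\rho_i\le14$, so $T_\ell<P(i+1)$ for all $\ell$. An active global option has $Pj\le T_\ell$. An active local option has $s_\ell u\le T_\ell$, because its cost is at least $2|u-\tau|$. So every active index is at most $i$.

If Lemma 3(i) applies, we are done. Otherwise, write $g$ as a convex combination of the vectors (3). Let $\alpha$ be the total averaged coefficient $\mu_\ell/k$ on global options. Let $\alpha_\ell$ be the corresponding total on the local options of level $\ell$. Then $\alpha+\sum_\ell\alpha_\ell\ge2/3$.

Among indices with $r_j<10$, only the first can be an active global index, because $16A\cdot100^k<P$. Every active global index has $r_j\le Pm+9$. So these indices lie in at most $A^2$ classes, and Lemma 3(ii) gives $\|g_{\le i}\|\ge0.45\alpha$.

The local terms of different levels lie in different columns. Step 1 and Lemma 3(ii) give
$$\|g_{\le i}\|\ge0.45\Big(\frac k{171}\sum_\ell\alpha_\ell^2\Big)^{1/2}\ge0.034\sum_\ell\alpha_\ell .$$
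One of $\alpha$ and $\sum_\ell\alpha_\ell$ is at least $1/3$, which proves (b). □

*2) The chain:* We now tie $a$ to a hidden copy $z$. The copy can follow $a$ only on the blocks that the plan has discovered.

*Proof of Theorem 1(b).* Let $\delta=1/400$ and $\Lambda=2\kappa_0$. Let $G$ be the envelope $\mathcal M$ of $\Phi$, with $\nu=CA^2\ge100\Lambda$ large enough for the fact in Sec. III-B.

Let $\eta=c\delta/\Lambda$ with $c$ small, and let $\iota=\eta/\sqrt{mk}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Define
$$S_j(z)=\sum_{j'\ge j}\sum_\ell(|z_{j',\ell}|-\iota)_+^2,$$
$$E_1(z)=0,\qquad E_j(z)=\chi(S_{j-1})\,\chi(S_j/\eta^2)\,z_j\quad(j\ge2),$$
$$H(a,z)=\Lambda\,\mathrm{hub}(y),\qquad y=a-z+E(z).$$
Write $f=\Lambda\nabla\mathrm{hub}(y)$. Write $\nabla G(a)=-g$, where $g\in\partial\Phi(v)$ and $v=a+g/\nu$.

*(C1).* We have $\|z_{\ge j}\|\le\sqrt{S_j}+\eta$ and $\|\nabla S_j\|=2\sqrt{S_j}$, and $\nabla S_j$ is 2-Lipschitz. The blocks on which $E$ can be nonzero form a suffix on which $z$ has norm at most $2\eta$.

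By the product rule, $E$ is $C$-Lipschitz, its Jacobian $DE$ is $C/\eta$-Lipschitz, and $DE(z)z-E(z)$ is bounded. Hence we may take $\Lambda_0=\Lambda_1=C\Lambda$, $L_0=CA^2$ and $\Delta_0=P(m+2)$. Moreover,
$$\langle\nabla F,(a,z)\rangle=-\langle g,v\rangle+\|g\|^2/\nu+\langle f,y\rangle+\langle f,DE(z)z-E(z)\rangle .$$
This is bounded below, by Lemma 4(c) and $\langle f,y\rangle\ge0$.

*(C2).* Suppose $z_j,\dots,z_m$ are $\iota$-small. Then locally $E_{j'}(z)=z_{j'}$ for all $j'>j$. The other blocks of $y$ depend on $z_{>j}$ only through the functions $S_{j'}$, whose derivatives in those coordinates vanish.

*(C3).* Suppose $z_m$ is $\iota$-small and $\|\nabla F\|\le\delta$. Let $i$ be the first index with $S_i\le1$.

Near $z$, the blocks of $E$ up to $i$ vanish. The other blocks depend on $z_{\le i}$ only through the factor $\chi(S_i)$ in $E_{i+1}$, and that derivative has norm at most $C\eta$. So $\nabla_{z_{\le i}}F$ is within $C\eta\Lambda\le\delta$ of $-f_{\le i}$. Since $\nabla_aF=f-g$, we obtain
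$$\|f-g\|\le\delta,\qquad\|f_{\le i}\|\le2\delta,\qquad\|g_{\le i}\|\le3\delta<0.01 .$$

Lemma 4(b) now forces $\|v_{\ge i}\|>4$. On the other hand,
$$\|v_{\ge i}-y_{\ge i}\|\le\|z_{\ge i}\|+\|g\|/\nu\le1.1 .$$
Therefore $\|y\|>1$, so that $f=\Lambda y/\|y\|$ and $\|f_{\ge i}\|\ge\Lambda-2\delta$. Also, the angle between $v_{\ge i}$ and $y_{\ge i}$ has cosine at least $0.96$. It follows that
$$\langle g,v_{\ge i}\rangle\ge\big(0.96(\Lambda-2\delta)-\delta\big)\|v_{\ge i}\|>\kappa_0\|v_{\ge i}\| .$$
This contradicts Lemma 4(a).

*Parameters.* Take $A=600\sqrt{\log_2N}$, $k=\lceil C_1A/\kappa\rceil$ and $m=\lfloor cN/(A^2P)\rfloor$. For large enough constants $C_1$, $C$ and $N_0$, and for $\kappa\ge C$, we have $k\le\log_2N$ and $m\ge1$. All the parameter conditions above then hold, including $\Lambda_0+1\le\delta\kappa/8$. Since $\Lambda_1=O(A)$, Lemma 2 gives
$$Q\ge\frac{c\,NB}{A^5\,100^k}.$$
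This is the bound in (b). □

## IV. Feature Communication Plan

A descent trajectory cannot bend sharply at most scales while keeping its speed within a narrow range. Where it is straight, we can repeat its last displacement without paying for the intermediate gradients.

Put $\gamma=\varepsilon/8$. A *$(D,v)$-move* is a procedure that, from any $w$, does one of two things. It either halts with an output, or returns $w'$ with
$$\mathcal L(w')\le\mathcal L(w)-\gamma D,\qquad\|w'-w\|\le vD .$$
Let
$$n=2\lceil2^{30}\kappa^2k\rceil,$$
where $k$ is the largest positive integer for which $kn\le\frac12\log_2N$. If there is no such integer, then $\sqrt{\log N}/\kappa=O(1)$ and SGD already proves Theorem 1(a). Otherwise $k=\Theta(\sqrt{\log N}/\kappa)$.

### A. The Base Move

Let $b=\lceil C\kappa^2\log N\rceil$, and take $b$ steps of the following form. At $w_t$, average $B_0=\lceil1024B\rceil$ fetches. Project the average onto the ball of radius $\zeta$ around $\nabla\tilde{\mathcal L}(w_t)$, and call the result $g_t$. Then move a distance $\varepsilon/(8L_f)$ in the direction $-g_t$, staying put if $g_t=0$.

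If $\sum_t\|g_t\|<b\varepsilon/4$, halt and output a uniformly random $w_t$ from this block. Otherwise return the last point.

The errors $e_t=\|g_t-\nabla\mathcal L(w_t)\|$ lie in $[0,2\zeta]$ and have conditional mean at most $\varepsilon/32$. By the Azuma–Hoeffding inequality, $\sum_te_t\le b\varepsilon/16$, except with probability $N^{-2}$. Suppose this bound holds.

- If the block halts, the mean of $\|\nabla\mathcal L(w_t)\|$ is at most $5\varepsilon/16$. So the output fails with probability at most $5/16$.
- Otherwise, by Assumption 1, step $t$ lowers the loss by at least $\frac\varepsilon{8L_f}(\|g_t\|-e_t-\frac\varepsilon{16})$. These amounts sum to at least $\gamma D_0$, where $D_0=b\varepsilon/(8L_f)$.

The block is therefore a $(D_0,1)$-move, and it uses $c_0=bB_0$ fetches.

### B. Extrapolating a Move

Suppose we are given a $(D,v)$-move, with $v\ge1$ and $V=v+1/k\le2$. Measure lengths in units of $D$ and losses in units of $\gamma D$. In these units, $\mathcal L-\tilde{\mathcal L}$ is $8\kappa$-Lipschitz. The new move is $\mathrm{Run}(n,\cdot)$.

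**Algorithm 1** $\mathrm{Run}(i,w)$

1. If $i=n/2$, apply the given move $2^i$ times and return the result.
2. Set $w_1=\mathrm{Run}(i-1,w)$, $\ell=2^{i-1}$, $u=(w_1-w)/\ell$ and $y=V-\|u\|$.
3. If $y<1/(2k)$, go to line 7.
4. Set $M=\lfloor y\ell/8\rfloor$. Let $w_2$ minimize $\tilde{\mathcal L}$ on the ball of radius $M/(64\kappa)$ around $w_1+\ell u$.
5. (*Test.*) Estimate $\mathcal L(w_1)-\mathcal L(w_2)$ to within $M/4$.
6. (*Jump.*) If the estimate is at least $\ell-M/2$, apply the given move $M$ times from $w_2$ and return the result.
7. Return $\mathrm{Run}(i-1,w_1)$.

A test needs no loss values. In the original units, draw $\xi$ uniformly from the segment $[w_1,w_2]$, and fetch a gradient $g$ at $\xi$. Then
$$\tilde{\mathcal L}(w_1)-\tilde{\mathcal L}(w_2)+\langle g-\nabla\tilde{\mathcal L}(\xi),w_1-w_2\rangle$$
is an unbiased estimate, with variance at most $(\sigma^2+\zeta^2)\|w_1-w_2\|^2$.

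The segment has length at most $3\ell D$, and $M\ge y\ell/16\ge\ell/(32k)$. A median of means therefore performs the test with failure probability $N^{-2}$, using at most $Ck^2c_0$ fetches. We also note that one call of $\mathrm{Run}(n,\cdot)$ makes at most $2^{n/2}$ tests.

**Lemma 5 (Saving of One Stage).** *Suppose all tests are accurate, and all applications of the given move meet their guarantee. Then $\mathrm{Run}(n,\cdot)$ is a $(2^nD,V)$-move. If it does not halt, it applies the given move at most $\frac{31}{32}2^n$ times.*

*Proof.* Consider the tree of recursive calls. The *velocity* of a call at level $i$ is its displacement divided by $2^i$. Define $\phi=0$ at the leaves and $\phi=1$ at calls that jump. Every other call has two children, and we let $\phi$ be the average of their values.

*Step 1: basic bounds.* We show by induction that a call at level $i$:

- lowers the loss by at least $2^i$;
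- has velocity of norm at most $v+\phi/k$;
- applies the given move at most $(1-\phi/4)2^i$ times.

Only jumps need checking. A jump lowers the loss by at least $\ell+(\ell-3M/4)+M\ge2\ell$. Its displacement is at most $2\ell\|u\|+3M\le2\ell V$. It applies the move at most $\ell+M\le5\ell/4$ times.

It remains to show that $\phi\ge1/8$ at the root.

*Step 2: a refused jump forces a bend.* Consider a non-leaf call with $\phi<1/4$. It did not jump, and both its children have $\phi<1/2$. Their velocities $u,u'$ thus have norm at most $V-1/(2k)$. In particular, the test was made.

Let $w'$ be the endpoint of the second child. If $w'$ lay in the ball of line 4, the choice of $w_2$ would give
$$\mathcal L(w_2)\le\mathcal L(w')+8\kappa\cdot\frac{2M}{64\kappa}\le\mathcal L(w_1)-\ell+\frac M4 .$$
The call would then have jumped. Hence
$$\|u-u'\|>\frac M{64\kappa\ell}\ge d,\qquad\text{where }d=\frac y{1024\kappa}.$$

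*Step 3: bends cannot persist.* Let $\Psi(x)=1/(V^2-\|x\|^2)$. Its Hessian is at least $2\Psi(x)^2I$. Within distance $d/2$ of $u$, we have $V^2-\|x\|^2\le8y$. Integrating along the segment from $u$ to $u'$ gives
$$\frac{\Psi(u)+\Psi(u')}2-\Psi\Big(\frac{u+u'}2\Big)\ge\frac12\int_0^{d/2}\frac{t\,dt}{32y^2}=\frac{2^{-29}}{\kappa^2}.$$

Walk down from the root, choosing a child uniformly at random. Stop at a leaf, or at the first call with $\phi\ge1/4$. If the root itself is such a call, we are done.

Otherwise, every call visited has $\phi<1/2$, so its velocity satisfies $0\le\Psi\le k$. The velocity of a two-child call is the average of its children's velocities. So each step raises $\Psi$ by at least $2^{-29}/\kappa^2$ in expectation.

The expected number of steps is therefore at most $2^{29}\kappa^2k\le n/4$. Reaching a leaf takes $n/2$ steps, which happens with probability at most $1/2$. Since $\phi$ is a martingale along the walk, $\phi\ge1/8$ at the root. □

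### C. The Complete Plan

*Proof of Theorem 1(a).* Starting from the base move, apply Algorithm 1 in $k$ successive stages. Stage $t$ yields a $(2^{tn}D_0,\ 1+t/k)$-move. Repeat the last move from $w=0$ until a block halts.

Suppose all blocks and tests are accurate. The tests of one call cost at most $2^{n/2}Ck^2c_0\le2^nc_0/64$ fetches, after increasing $n$ by a constant factor if necessary. Increasing $n$ preserves Lemma 5 and the order of $k$. By Lemma 5 and induction, a completed move of stage $t$ costs at most $(63/64)^t2^{tn}c_0$ fetches.

Each completed move of stage $k$ lowers the loss by at least $\gamma2^{kn}D_0$. So at most $64N/(b2^{kn})$ of them are completed, and together they use at most
$$64NB_0(63/64)^k$$
fetches.

The final, interrupted move costs at most $(65/64)^k2^{kn}c_0\le N^{0.6}bB_0$. This is of lower order, since $b=O(\log^2N)$ and $k=O(\sqrt{\log N})$.

Abort the run if it exceeds the sum of these two bounds. There are then $O(N)$ blocks and tests. For $N\ge N_0$, all of them are accurate with probability at least $47/48$. The total failure probability is at most $1/48+5/16=1/3$. Finally, $k=\Theta(\sqrt{\log N}/\kappa)$ gives the stated bound. □

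**Remark 1.** Line 4 minimizes the local-feature loss on a ball. This uses no fetches, but it may be computationally expensive. When $\tilde{\mathcal L}\equiv0$, the center of the ball will do, and the plan is an ordinary stochastic first-order method.

**Remark 2.** The lower bounds apply to the class of losses described by Assumptions 1 and 2. We do not show that the hard instances arise from a particular GNN architecture. As in the training loop of [1], fetched features are used at one parameter value. Plans that cache features and evaluate them again later fall outside the model.

## V. Conclusion

In the oracle model studied here, the value of local gradients below the bias floor is governed by the single quantity $\sqrt{\log N}/\kappa$. For $\kappa$ above a constant, the best worst-case saving is exponential in this quantity, up to a polylogarithmic factor. Once $\kappa$ exceeds a constant multiple of $\sqrt{\log N}$, the saving is only a constant. Larger savings at such accuracies must come from further structure, such as Hessian similarity, the form of the GNN, or the reuse of fetched features.
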